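\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\noindent
{\bf\large Probabilities of moderate deviations in Banach spaces under a second moment condition}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the sum of $n$ independent copies of a non-degenerate random
variable $X$ in a separable Banach space, with $\E X=0$ and $\E\|X\|^2<\infty$. Let
$b_n/\sqrt n\to\infty$ and $b_n/n\to0$. On the logarithmic scale $b_n^2/n$, and up to an arbitrarily
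small change of level, we express the tail of every Lipschitz function of $S_n/b_n$ through an optimal
Gaussian shift and the summands of norm larger than $n/b_n$. If $b_n$ is regularly varying (with a
monotonicity condition at index one) and $S_n/b_n\to0$ in probability, we evaluate the upper limit of
$(n/b_n^2)\log\PP(\|S_n\|>xb_n)$ explicitly, with no regularity assumption on the tail of $X$. The unit
ball may be replaced by any closed convex neighborhood of the origin whose gauge is not degenerate for
$X$. For $b_n=\sqrt{ng(\log n)}$, with $g$ regularly varying, we also evaluate the lower limit; a
theorem of Li, Miao, and Qi is the one-dimensional case. On these last scales, if the tail exponent of
$\|X\|$ exists, we also find the rate when $S_n/b_n$ is merely bounded in probability and
$x>\limsup_n\E\|S_n\|/b_n$.

\vskip 0.3cm

\noindent {\bf Running Head}:~~Moderate deviations in Banach spaces

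\section{Introduction}

In what follows, $(\B,\|\cdot\|)$ is a real separable Banach space with dual $\B^*$, the random
variables $X,X_1,X_2,\ldots$ are independent and identically distributed (i.i.d.) in $\B$, and
$S_n=X_1+\cdots+X_n$. We use the convention $\log0=-\infty$. The positive numbers $b_n$ satisfy
\begin{equation}\label{scale}
b_n/\sqrt n\to\infty\quad\mbox{and}\quad b_n/n\to0,
\end{equation}
and $v_n=b_n^2/n$ is called the speed.

For a centered real random variable with variance $\sigma^2>0$ and a finite exponential moment of
$|X|$, the classical moderate deviation principle (MDP) gives
\begin{equation}\label{classical}
\lim_{n\to\infty}\frac{\log\PP(S_n>xb_n)}{v_n}=-\frac{x^2}{2\sigma^2},\quad x>0;
\end{equation}
see Dembo and Zeitouni \cite[Section 3.7]{DZ}. Eichelsbacher and L\"owe \cite{EL} found the exact tail
condition for the MDP on the line. Banach space versions are due, among others, to Borovkov and
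Mogul'ski\u{\i} \cite{BM}, Chen \cite{Chen}, de Acosta \cite{dA}, and Ledoux \cite{Led}. In these
results the large summands are negligible and $S_n/b_n\to_{\PP}0$, where $\to_{\PP}$ denotes convergence
in probability. The Fuk--Nagaev type inequality of Einmahl and Li \cite{EiL} needs neither property. It
gives an upper bound for the tail of $\|S_n\|$ beyond its mean.

On the line, the competition between \eqref{classical} and one large summand is well understood for
regular tails; see S.~V. Nagaev \cite{SVN}, Rozovski\u{\i} \cite{Roz}, and Berger, Birkner, and Yuan
\cite{BBY}. If $\log\PP(X>t)\sim-ct^\alpha$ with $0<\alpha<1$, the two effects have the same order at
$b_n=n^{1/(2-\alpha)}$. The rate at this scale goes back to A.~V. Nagaev \cite{AVN} and was derived
under logarithmic assumptions by Brosset, Klein, Lagnoux, and Petit \cite{BKLP}. Gantert, Prochno, and
Tuchel \cite{GPT} recently treated such tails in $\mathbb R^k$ above and below this scale, and left the
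scale itself open. For arbitrary real distributions, Hahn and Klass \cite{HK} determined the logarithm
of a small tail probability within a factor that is asymptotically two.

The closest result to ours is that of Li, Miao, and Qi \cite[Theorem 2.1]{LMQ}. Let $X$ be real and
centered with variance $\sigma^2\in(0,\infty)$, and let $g$ be nondecreasing, unbounded, and regularly
varying with index $\rho\ge0$. They proved that, for $x>0$,
\begin{equation}\label{lmq}
\limsup_{n\to\infty}\frac{\log\PP\big(S_n>x\sqrt{ng(\log n)}\big)}{g(\log n)}
=-\left(\frac{x^2}{2\sigma^2}\wedge\frac{\ol\lambda_1}{2^\rho}\right),\qquad
\ol\lambda_1=-\limsup_{t\to\infty}\frac{\log(t^2\PP(X>t))}{g(\log t)}.
\end{equation}
They also proved the corresponding statements for lower limits, for $-S_n$, and for $|S_n|$. No
regularity of the tail is needed in \eqref{lmq}, but the speed is at most a power of $\log n$ and the
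space is the line.

Here we keep the second moment assumption and remove both restrictions. Theorem 2.1 holds in every
separable Banach space, for every sequence \eqref{scale}, and uniformly over functions with a given
Lipschitz constant. It reduces the problem to the few summands of norm larger than $n/b_n$. Theorem 2.2
assumes that $b_n$ is regularly varying, with a monotonicity condition at index one, and that
$S_n/b_n\to_{\PP}0$. It evaluates the upper limit for the probability of leaving a convex neighborhood
of the origin. On the scales of \cite{LMQ} it evaluates the lower limit too, and so it contains
\cite[Theorem 2.1]{LMQ}. It also covers the critical scale of \cite{GPT} for these events, although we
do not evaluate the orthant probabilities studied there. At polynomial speeds the variance and the tail
of $\|X\|$ no longer determine the rate: one needs the tails of $X$ in a family of equivalent norms
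built from the covariance. Theorem 2.3 requires only that $S_n/b_n$ be bounded in probability, provided
that the speed is slowly varying and the tail exponent exists. The Gaussian term then depends on the
geometry of the norm.

Section 2 contains the statements and some examples. Four lemmas are proved in Section 3, and the three
theorems are proved in Sections 4, 5, and 6. The main step is to condition on the numbers of small
summands in the cells of a finite partition of $\B$. These numbers obey a finite-dimensional MDP, and
the remaining randomness is controlled by the martingale method of Yurinski\u{\i} \cite{Yur}. For
Theorem 2.2 we combine this with convex duality and a truncated exponential bound.

\section{Statement of the main results}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum of $a$ and $b$. Our standing
assumption is
\begin{equation}\label{mom}
\E X=0\quad\mbox{and}\quad0<\E\|X\|^2<\infty.
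\end{equation}
A nonzero mean is handled by passing to $X-\E X$. Put
\[
K=\left\{\E(\xi X):~\xi\mbox{ is a real random variable with }\E\xi^2\le1\right\},\qquad
\sigma(f)=\big(\E f^2(X)\big)^{1/2},\quad f\in\B^*.
\]
The set $K$ is the unit ball of the reproducing kernel Hilbert space of $X$. It is convex, symmetric,
and compact, and $\sup_{z\in K}f(z)=\sigma(f)$; see Ledoux and Talagrand \cite[Chapter 8]{LT}. Let
\[
d_n=\frac n{b_n},\qquad J_n=\sum_{i=1}^nX_iI\{\|X_i\|>d_n\}.
\]
Thus $v_n\to\infty$, $d_n\to\infty$, $b_n=v_nd_n$, and $n=v_nd_n^2$.

Let $\mathcal L$ be the class of real functions on $\B$ with Lipschitz constant at most one. For a
Lipschitz function $F$ define the nonrandom functions
\[
F_{n,r}(y)=\sup_{z\in rK}\E F\left(y+z+\frac{S_n}{b_n}\right),\quad y\in\B,~r\ge0.
\]
They are Lipschitz in $y$ and nondecreasing in $r$. Finally, set
\[
Q_n(F,x)=\sup_{r\ge0}e^{-r^2v_n/2}\,\PP\big(F_{n,r}(J_n/b_n)>x\big).
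\]

\begin{theorem}
Assume \eqref{scale} and \eqref{mom}. For all $\epsilon>0$ and $M>0$ there is an $n_0$ such that, for
all $n\ge n_0$, all $F\in\mathcal L$, and all real $x$,
\begin{equation}\label{general}
e^{-\epsilon v_n}Q_n(F,x+\epsilon)-e^{-Mv_n}\le\PP\big(F(S_n/b_n)>x\big)
\le e^{\epsilon v_n}Q_n(F,x-\epsilon)+e^{-Mv_n}.
\end{equation}
\end{theorem}

By rescaling, the same conclusion holds for any fixed Lipschitz constant.

To obtain explicit rates we use regularly varying scales. For $0\le\alpha\le1$, let $\mathcal W_\alpha$
be the class of regularly varying functions $w$ of index $\alpha$ with $w(t)\to\infty$ and $w(t)/t\to0$.
When $\alpha=1$ we also require $w(t)/t$ to be eventually nonincreasing. We assume that
\begin{equation}\label{rv}
w\in\mathcal W_\alpha,\qquad b_n\to\infty,\qquad v_n=b_n^2/n\sim w(b_n).
\end{equation}
By asymptotic inversion \cite[Theorem 1.5.12]{BGT}, such a sequence exists for each $w$ and is regularly
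varying with index $1/(2-\alpha)$. It satisfies \eqref{scale}. Examples are $w(t)=t^\alpha$ with
$b_n=n^{1/(2-\alpha)}$, $0<\alpha<1$, and $w(t)=g(2\log t)$ with $b_n=\sqrt{ng(\log n)}$.

A {\it gauge} is a continuous, subadditive, positively homogeneous function $p:\B\to[0,\infty)$, that
is, the Minkowski functional of a convex neighborhood of the origin. Every gauge is Lipschitz. Its tail
exponents are
\[
\ol\lambda(p)=-\limsup_{t\to\infty}\frac{\log\big(t^2\PP(p(X)>t)\big)}{w(t)},\qquad
\ul\lambda(p)=-\liminf_{t\to\infty}\frac{\log\big(t^2\PP(p(X)>t)\big)}{w(t)}.
\]
By \eqref{mom}, $0\le\ol\lambda(p)\le\ul\lambda(p)\le\infty$. Let $\mathcal F=\{f\in\B^*:f\le p\}$, so
that $p=\sup_{f\in\mathcal F}f$ by the Hahn--Banach theorem, and let
\[
\sigma=\sup_{f\in\mathcal F}\sigma(f)=\sup_{z\in K}p(z).
\]
We call $p$ {\it non-degenerate} if $\sigma>0$; the norm is always non-degenerate. For such a gauge and
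$0\le s<1$, define
\[
p^{(s)}(y)=\sup_{f\in\mathcal F}\frac{f(y)}{1-s\sigma(f)/\sigma}.
\]
This is a non-degenerate gauge with $p\le p^{(s)}\le p/(1-s)$. Since
$\sup_{z\in rK}p(y+z)=\sup_{f\in\mathcal F}(f(y)+r\sigma(f))$, we have, for $x>0$,
\begin{equation}\label{dual}
\sup_{z\in(sx/\sigma)K}p(y+z)>x\quad\mbox{if and only if}\quad p^{(s)}(y)>x.
\end{equation}
Put
\[
\ol R(x)=\frac{x^2}{2\sigma^2}\wedge\inf_{0\le s<1}
\left\{\frac{s^2x^2}{2\sigma^2}+x^\alpha\,\ol\lambda\big(p^{(s)}\big)\right\},
\qquad L_n(x)=\frac{\log\PP(p(S_n)>xb_n)}{v_n},
\]
and define $\ul R(x)$ in the same way with $\ul\lambda$ in place of $\ol\lambda$.

\begin{theorem}
Assume \eqref{mom}, \eqref{rv}, and $S_n/b_n\to_{\PP}0$. Let $p$ be a non-degenerate gauge.

\noindent{\bf (i)}~~For every $x>0$,
\begin{equation}\label{main}
\limsup_{n\to\infty}L_n(x)=-\ol R(x)\quad\mbox{and}\quad\liminf_{n\to\infty}L_n(x)\ge-\ul R(x).
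\end{equation}
In particular, $L_n(x)\to-\ol R(x)$ if $\ol\lambda(p^{(s)})=\ul\lambda(p^{(s)})$ for all $0\le s<1$.

\noindent{\bf (ii)}~~Let $\alpha=0$, and suppose that either $w(t/w(t))\sim w(t)$ or $\ol\lambda(p)>0$.
Then, for every $x>0$,
\begin{equation}\label{slow}
\limsup_{n\to\infty}L_n(x)=-\left(\frac{x^2}{2\sigma^2}\wedge\ol\lambda(p)\right),\qquad
\liminf_{n\to\infty}L_n(x)=-\left(\frac{x^2}{2\sigma^2}\wedge\ul\lambda(p)\right).
\end{equation}

\noindent{\bf (iii)}~~Let $\alpha<1$. If $0<\ol\lambda(p)<\ul\lambda(p)$, then $L_n(x)$ fails to converge
for every sufficiently large $x$. Consequently, when $\ol\lambda(\|\cdot\|)>0$, the sequence $L_n(x)$
converges for all $x>0$ and all non-degenerate gauges if and only if $\ol\lambda(p)=\ul\lambda(p)$ for
all non-degenerate gauges $p$.
\end{theorem}

\begin{remark}
In a space of type 2 we have $\E\|S_n\|^2=O(n)$, so the condition $S_n/b_n\to_{\PP}0$ is automatic. This
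covers $\mathbb R^k$ and Hilbert spaces. Now take $\B=\mathbb R$ and
$w(t)=g(2\log t)\sim2^\rho g(\log t)$, which satisfies $w(t/w(t))\sim w(t)$. A translation of $X$ does
not change the tail exponents. Hence \eqref{slow}, for the gauges $y\vee0$, $(-y)\vee0$, and $|y|$, gives
the three pairs of identities in \cite[Theorem 2.1]{LMQ}. For general $\alpha$, these three gauges
satisfy $p^{(s)}=p/(1-s)$, so that
\begin{equation}\label{line}
\ol R(x)=\frac{x^2}{2\sigma^2}\wedge\inf_{0<u\le x}\left\{\frac{(x-u)^2}{2\sigma^2}+\ol\lambda(p)u^\alpha\right\}.
\end{equation}
For Weibull-like tails this is the transition rate of \cite{BKLP,AVN}.
\end{remark}

\begin{remark}
For $0<\alpha<1$, the rate for the norm is not determined by $\sigma$ and the tail exponent of $\|X\|$,
nor by the rates of the one-dimensional projections. Let $e_0,e_1,\ldots$ be the standard basis of
$\ell^2$ and let
\[
X=\varepsilon_0e_0+\varepsilon_1We_{\lceil W\rceil}.
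\]
Here $\varepsilon_0,\varepsilon_1,W$ are independent, the $\varepsilon_i$ are symmetric signs, and
$\PP(W>t)=e^{-ct^\alpha}$ with $c$ so large that $\E W^2\le1$. Take $w(t)=t^\alpha$ and $p=\|\cdot\|$.
The covariance is diagonal with entries $1,\sigma_1^2,\sigma_2^2,\ldots$, where $\sum_k\sigma_k^2\le1$.
Thus $\sigma=1$, $e_0\in K$, and
\[
a^2+s^2\le\sup_{z\in sK}\|ae_k+z\|^2\le a^2+s^2+2as\sigma_k,\quad a>0,~k\ge1.
\]
By \eqref{dual}, $p^{(s)}(e_k)\to(1-s^2)^{-1/2}$, so both tail exponents of $p^{(s)}$ equal
$c(1-s^2)^{\alpha/2}$. The expression minimized in $\ol R$ is then concave in $s^2$, and
\[
\lim_{n\to\infty}L_n(x)=-\left(\frac{x^2}2\wedge cx^\alpha\right).
\]
A real variable with the same $\sigma$ and the same tail exponent has the rate \eqref{line}, which is
strictly smaller for large $x$. Moreover, for each fixed $f\in\B^*$ we have $f(X)=o(W)$ as $W\to\infty$.
Hence $\ol\lambda(|f|)=\infty$, and every nonzero projection has a purely Gaussian rate.
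\end{remark}

\begin{remark}
The inequality in \eqref{main} can be strict when $0<\alpha<1$. Let $w(t)=t^\alpha$, $p(y)=y\vee0$, and
$A^\alpha>2$. Let $X$ be real and symmetric, carried by the points $\pm A^j$, $j\ge1$, with masses
proportional to $\exp(-A^{\alpha j})$. Then $\ul\lambda(p)=A^\alpha$ and
$\ul R(x)\sim A^\alpha x^\alpha$ as $x\to\infty$. If $u=xb_n\in[A^j,A^{j+1})$, the level $u$ is exceeded
by one summand equal to $A^{j+1}$, and also by $\lfloor u/A^j\rfloor+1$ summands equal to $A^j$. By
Lemma 3.2 below,
\[
-\log\PP(J_n>u)\le\big((2u/A^j)\wedge A^\alpha\big)A^{\alpha j}+o(v_n)
\le2^\alpha A^{\alpha(1-\alpha)}u^\alpha+o(v_n).
\]
Theorem 2.1, with $r=0$ in $Q_n$, gives $\liminf_nL_n(x)\ge-2^\alpha A^{\alpha(1-\alpha)}x^\alpha$. This
is larger than $-\ul R(x)$ for large $x$. We do not have an explicit formula for the lower limit in
such cases.
\end{remark}

\begin{remark}
For the norm, the second moment assumption loses nothing when $w(t)/\log\log t\to\infty$. Suppose that
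$X$ is arbitrary, that \eqref{rv} holds, and that $\limsup_nL_n(x)<0$ for some $x>0$. Symmetrization and
L\'evy's inequality \cite[Proposition 2.3]{LT} give $n\PP(\|X\|>3xb_n)\le16\,\PP(\|S_n\|>xb_n)$ for
large $n$. Since $b_{n+1}/b_n\to1$, it follows that $t^2\PP(\|X\|>t)\le e^{-cw(t)}$ for some $c>0$ and
all large $t$. Therefore $\E\|X\|^2<\infty$.
\end{remark}

Our last theorem does not assume $S_n/b_n\to_{\PP}0$. For a gauge $p$, write
\[
\beta_n=\frac{\E p(S_n)}{b_n},\qquad\beta=\limsup_{n\to\infty}\beta_n,\qquad
r_n(x)=\inf\left\{r\ge0:~\sup_{z\in rK}\E p\left(z+\frac{S_n}{b_n}\right)>x\right\}.
\]
By Lemma 3.1 below, $p(S_n)/b_n-\beta_n\to0$ in $L^2$. Thus $\beta<\infty$ exactly when $p(S_n)/b_n$ is
bounded in probability, and $\limsup_n\PP(p(S_n)>xb_n)=1$ for $x<\beta$.

\begin{theorem}
Assume \eqref{mom} and \eqref{rv}. Let $p$ be a non-degenerate gauge with $\beta<\infty$ and
$\ol\lambda(p)=\ul\lambda(p)=\lambda$. If $\alpha=0$ or $\lambda=\infty$, then
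\begin{equation}\label{nowl}
L_n(x)=-\left(\frac{r_n^2(x)}2\wedge\lambda\right)+o(1)\quad\mbox{for every }x>\beta.
\end{equation}
\end{theorem}

\begin{remark}
Let $\B=\ell^q$, $1\le q<2$, and let $p$ be the norm. Under the assumptions of Theorem 2.3, each
coordinate of $S_n/b_n$ tends to zero in $L^2$, and so does $\|S_n\|/b_n-\beta_n$. Hence
\[
\E\|z+S_n/b_n\|-(\|z\|^q+\beta_n^q)^{1/q}\to0
\]
for finitely supported $z$. Both terms belong to $\mathcal L$ as functions of $z$, so the convergence is
uniform on compact sets. Thus \eqref{nowl} becomes
\[
L_n(x)=-\left(\frac{(x^q-\beta_n^q)^{2/q}}{2\sigma^2}\wedge\lambda\right)+o(1),\quad x>\beta.
\]
The case $\beta>0$ occurs on the scales of \cite{LMQ}, even for bounded $X$. Let $X=\pm e_k$ with
probability $\pi_k/2$ each, where $\pi_k$ is proportional to $k^{-2/q}$, $k\ge1$. Then $\E\|S_n\|^q$ has
the order of $\sum_k\big((n\pi_k)^{q/2}\wedge n\pi_k\big)$, which is $n^{q/2}\log n$. By Lemma 3.1,
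$\E\|S_n\|$ has the order of $\sqrt{ng(\log n)}$ with $g(t)=t^{2/q}$.
\end{remark}

\section{Preliminary lemmas}

Conditions \eqref{scale} and \eqref{mom} are in force from now on. The first lemma is a standard
consequence of the martingale method of Yurinski\u{\i} \cite{Yur}; see also \cite[Section 6.3]{LT}. We
include the short proof.

\begin{lemma}
Let $Z_1,\ldots,Z_n$ be independent in $\B$, let $a_1,\ldots,a_n\in\B$, and suppose that
$\Sigma=\sum_i\E\|Z_i-a_i\|^2<\infty$. For $G\in\mathcal L$ put
$\Delta=G(\sum_iZ_i)-\E G(\sum_iZ_i)$. Then $\E\Delta^2\le\Sigma$. If also $\|Z_i\|\le d$ for all $i$,
then
\[
\PP(|\Delta|>t)\le2\exp\left(-\frac{\tau t}d+\frac{\tau^2e^{2\tau}\Sigma}{2d^2}\right),\quad t,\tau>0.
\]
\end{lemma}

\noindent{\it Proof}~~Write $\Delta=\sum_iD_i$, where the $D_i$ are the martingale differences for the
filtration generated by the $Z_i$. Given $Z_1,\ldots,Z_{i-1}$, we have $D_i=\psi(Z_i)-\E\psi(Z_i)$ for
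some $\psi\in\mathcal L$. The conditional variance of $D_i$ is therefore at most
$\E(\psi(Z_i)-\psi(a_i))^2\le\E\|Z_i-a_i\|^2$, which proves the first assertion. In the bounded case
$|D_i|\le2d$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ and successive conditioning give
$\E e^{\pm\tau\Delta/d}\le\exp(\tau^2e^{2\tau}\Sigma/(2d^2))$. Now apply Markov's inequality.~$\Box$

\vskip 0.2cm

Let $\nu_n$ be the number of indices $i\le n$ with $\|X_i\|>d_n$. For large $n$, let $\mu_n$ be the law
of $X$ given $\|X\|\le d_n$. Take i.i.d. variables $X_{n,1}^*,\ldots,X_{n,n}^*$ with law $\mu_n$,
independent of the $X_i$, and put
\[
Y_{n,i}=X_iI\{\|X_i\|\le d_n\}+X_{n,i}^*I\{\|X_i\|>d_n\},\qquad T_n=\sum_{i=1}^nY_{n,i}.
\]

\begin{lemma}
We have $\E\nu_n=o(v_n)$, $\log\PP(\nu_n=0)=o(v_n)$, and
\begin{equation}\label{count}
v_n^{-1}\log\PP(\nu_n\ge\epsilon v_n)\to-\infty\quad\mbox{for every }\epsilon>0.
\end{equation}
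The $Y_{n,i}$, $1\le i\le n$, are i.i.d. with law $\mu_n$, and $T_n$ is independent of $J_n$. Moreover,
\begin{equation}\label{close}
\|S_n-T_n-J_n\|\le d_n\nu_n\quad\mbox{and}\quad\E\|S_n-T_n\|=o(b_n).
\end{equation}
\end{lemma}

\noindent{\it Proof}~~By \eqref{mom}, $n\PP(\|X\|>d_n)=o(n/d_n^2)=o(v_n)$. This gives the first two
assertions. Relation \eqref{count} follows from
$\PP(\nu_n\ge\epsilon v_n)\le\exp(e^\tau\E\nu_n-\tau\epsilon v_n)$, where $\tau>0$ is arbitrary.

The conditional law of $Y_{n,i}$ given $X_iI\{\|X_i\|>d_n\}$ is $\mu_n$, whether or not the latter
variable vanishes. The pairs formed by these two variables are independent over $i$, so the
independence statements follow. Finally,
\[
T_n+J_n-S_n=\sum_{i=1}^nX_{n,i}^*I\{\|X_i\|>d_n\},\qquad
\E\|J_n\|\le\frac n{d_n}\E\big(\|X\|^2I\{\|X\|>d_n\}\big)=o(b_n).
\]
Together with $d_n\E\nu_n=o(b_n)$, these prove \eqref{close}.~$\Box$

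\vskip 0.2cm

The next lemma is the main step. Approximation by conditional expectations on finite partitions is
classical in Banach spaces; see \cite[Chapters 8 and 10]{LT}. In our setting the normalized sum of the
remainders need not be small. We show instead that its law hardly depends on the cell counts.

\begin{lemma}
Fix $r\ge0$ and $\epsilon>0$. For all large $n$, simultaneously for all $F\in\mathcal L$,
\begin{align}
\PP\big(F(T_n/b_n)>F_{n,r}(0)+\epsilon\big)&\le e^{-(r^2/2-\epsilon)v_n},\label{bulkup}\\
\PP\big(F(T_n/b_n)>F_{n,r}(0)-\epsilon\big)&\ge e^{-(r^2/2+\epsilon)v_n}.\label{bulklow}
\end{align}
\end{lemma}

\noindent{\it Proof}~~Put $\kappa=(\E\|X\|^2)^{1/2}$, $\delta=\epsilon/5$, and $\tau=(r^2/2+2)/\delta$.
Choose $0<\eta<\kappa$ with
\begin{equation}\label{eta}
2\tau^2e^{2\tau}\eta^2\le1\quad\mbox{and}\quad2\eta(r+1)<\delta.
\end{equation}

{\it Step 1: a finite partition.} Approximate $X$ within $\eta/2$ in $L^2$ by a simple function of $X$,
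and condition on its level sets. Since conditional expectation is a contraction, we obtain a Borel
partition $A_1,\ldots,A_l$ of $\B$ with $\pi_j=\PP(X\in A_j)>0$ such that
\[
\E\|X-X'\|^2\le\eta^2,\quad\mbox{where }X'=\sum_{j=1}^lx_jI\{X\in A_j\},\quad x_j=\E(X\mid X\in A_j).
\]
We have $\sum_j\pi_jx_j=0$, and $l\ge2$ because $\eta<\kappa$. Let
$H=\{u\in\mathbb R^l:\sum_j\sqrt{\pi_j}\,u_j=0\}$, with Euclidean norm $|\cdot|$, and define the linear
map $z(u)=\sum_j\sqrt{\pi_j}\,u_jx_j$ on $H$. Taking $\xi=u_j/\sqrt{\pi_j}$ on $\{X\in A_j\}$ shows that
\begin{equation}\label{zin}
z(u)\in|u|K\quad\mbox{and}\quad\|z(u)\|\le\kappa|u|.
\end{equation}
Conversely, let $y=\E(\xi X)$ with $\E\xi^2\le r^2$, and put
$u_j=\sqrt{\pi_j}\,(\E(\xi\mid X\in A_j)-\E\xi)$. Then $u\in H$, $|u|\le r$, and $z(u)=\E(\xi X')$, so
$\|y-z(u)\|\le r\eta$. Hence
\begin{equation}\label{znet}
\mbox{every }y\in rK\mbox{ is within distance }\delta\mbox{ of some }z(u)\mbox{ with }|u|\le r.
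\end{equation}

{\it Step 2: the cell counts.} For a vector $m=(m_1,\ldots,m_l)$ of nonnegative integers with sum $n$,
let
\[
u(m)=\left(\frac{m_j-n\pi_j}{b_n\sqrt{\pi_j}}\right)_{1\le j\le l}\in H.
\]
Let $N_j$ be the number of $i\le n$ with $Y_{n,i}\in A_j$, and put $N=(N_1,\ldots,N_l)$ and $U_n=u(N)$.
Define $U_n'$ in the same way from $X_1,\ldots,X_n$. Then $b_nU_n'$ is a sum of $n$ bounded, centered
i.i.d. vectors whose covariance is the identity on $H$. By the finite-dimensional MDP
\cite[Theorem 3.7.1]{DZ}, $U_n'$ satisfies the large deviation principle in $H$ with speed $v_n$ and
rate $|u|^2/2$. Also $\E|U_n'|=O(\sqrt n/b_n)$.

Now $|U_n-U_n'|\le C\nu_n/b_n$, where $C$ depends only on the partition, and $v_n=o(b_n)$. By Lemma 3.2,
$\E|U_n|\to0$, and $U_n$ and $U_n'$ are exponentially equivalent. They therefore satisfy the same large
deviation principle \cite[Theorem 4.2.13]{DZ}. In particular,
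\begin{equation}\label{mdp}
\limsup_{n\to\infty}\frac{\log\PP(|U_n|\ge r)}{v_n}\le-\frac{r^2}2
\le\liminf_{n\to\infty}\frac{\log\PP(U_n\in O)}{v_n}
\end{equation}
for every open subset $O$ of $H$ that meets $\{|u|\le r\}$.

{\it Step 3: the conditional mean.} Let $Z_{j,i}$, $1\le j\le l$, $i\ge1$, be independent of each other
and of $N$, where $Z_{j,i}$ has the law of $X$ given $\{X\in A_j,\|X\|\le d_n\}$. Put
$c_j^2=\E\|Z_{j,1}-x_j\|^2$. Since $d_n\to\infty$, we have $\sum_j\pi_jc_j^2\le2\eta^2$ for large $n$.
Let
\[
W(m)=\sum_{j=1}^l\sum_{i=1}^{m_j}(Z_{j,i}-x_j).
\]
Given $N=m$, the sum $T_n$ has the law of $\sum_j\sum_{i\le m_j}Z_{j,i}=b_nz(u(m))+W(m)$.
Unconditionally it has the law of $b_nz(U_n)+W(N)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\E\|W(m)-W(N)\|\le\E\sum_{j=1}^l|m_j-N_j|c_j\le2\eta b_n\E|u(m)-U_n|.
\]
Write $\bar F(y)=\E F(y+S_n/b_n)$, so that $\bar F\in\mathcal L$. For large $n$, all $F\in\mathcal L$,
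and all $m$ with $|u(m)|\le r+1$, we obtain from \eqref{close}, \eqref{eta}, and \eqref{zin} that
\begin{align*}
\big|\E(F(T_n/b_n)\mid N=m)-\bar F(z(u(m)))\big|
&\le\frac{\E\|W(m)-W(N)\|}{b_n}+\E\|z(U_n)\|+\frac{\E\|T_n-S_n\|}{b_n}\\
&\le2\eta(r+1)+o(1)\le\delta.
\end{align*}

{\it Step 4: concentration.} For these $m$ and large $n$ we have $m_j\le2n\pi_j$, so
$\sum_jm_jc_j^2\le4n\eta^2$. Apply Lemma 3.1 to the $Z_{j,i}$, $i\le m_j$, with $G(y)=b_nF(y/b_n)$,
$d=d_n$, and $t=\delta b_n$. By \eqref{eta} and Step 3,
\begin{equation}\label{conc}
\PP\Big(\big|F(T_n/b_n)-\bar F(z(U_n))\big|>2\delta~\Big|~N\Big)\le2e^{-(r^2/2+1)v_n}
\quad\mbox{on }\{|U_n|\le r+1\}.
\end{equation}
If $|U_n|\le r$, then $\bar F(z(U_n))\le F_{n,r}(0)$ by \eqref{zin}. Thus \eqref{bulkup} follows from
\eqref{mdp} and \eqref{conc}.

For \eqref{bulklow}, cover $\{u\in H:|u|\le r\}$ by finitely many open balls centered in this set, of
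radius $1\wedge(\delta/(2\kappa))$. The cover depends on neither $F$ nor $n$. Choose $y\in rK$ with
$\bar F(y)>F_{n,r}(0)-\delta$, choose $u$ as in \eqref{znet}, and let $O$ be a ball of the cover that
contains $u$. On $\{U_n\in O\}$ we have $|U_n|\le r+1$ and $\bar F(z(U_n))>F_{n,r}(0)-3\delta$. By
\eqref{conc}, the left side of \eqref{bulklow} is at least $\PP(U_n\in O)/2$ for large $n$. Applying
\eqref{mdp} to each of the finitely many balls finishes the proof.~$\Box$

\vskip 0.2cm

The last lemma deals with the large summands. Its upper bounds use the truncated exponential moment
method of Fuk and Nagaev; see \cite{SVN}.

\begin{lemma}
Assume \eqref{rv}. Let $p$ be a gauge with tail exponents $\ol\lambda$ and $\ul\lambda$, let $x>0$, and
put $a_n=v_n^{-1}\log\PP(p(J_n)>xb_n)$.

\noindent{\bf (a)}~~$\limsup_na_n=-x^\alpha\ol\lambda$ and $\liminf_na_n\ge-x^\alpha\ul\lambda$.

\noindent{\bf (b)}~~If $\alpha<1$ and $0<\ol\lambda<\infty$, then
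$\liminf_na_n\le-x^\alpha\,\ol\lambda^{\,\alpha}\ul\lambda^{1-\alpha}$.

\noindent{\bf (c)}~~If $\alpha=0$ and $w(t/w(t))\sim w(t)$, then $\liminf_na_n\le-\ul\lambda$.
\end{lemma}

\noindent{\it Proof}~~Let $\psi(t)=\log(t^2\PP(p(X)>t))/w(t)$. As in \cite[Lemma 3.2]{LMQ}, we first
pass from $t$ to sequences. If $t_n\to\infty$ and $t_{n+1}/t_n\to1$, then
\begin{equation}\label{interp}
\limsup_{n\to\infty}\psi(t_n)=-\ol\lambda\quad\mbox{and}\quad\liminf_{n\to\infty}\psi(t_n)=-\ul\lambda.
\end{equation}
Indeed, every large $t$ lies in some interval $[t_n,t_{n+1}]$. There the monotonicity of the tail and
the uniform convergence theorem for $w$ give
\[
(1+o(1))\psi(t_{n+1})+o(1)\le\psi(t)\le(1+o(1))\psi(t_n)+o(1).
\]
Relation \eqref{interp} applies to $d_n$ and to every positive multiple of $b_n$.

{\it The lower bounds.} For large $n$, $p(X)>xb_n$ implies $\|X\|>d_n$. Considering the event
$\{\nu_n=1\}$, we get
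\[
\PP(p(J_n)>xb_n)\ge n\PP(p(X)>xb_n)\PP(\nu_n=0).
\]
Since $n=b_n^2/v_n$ and $w(xb_n)\sim x^\alpha v_n$, Lemma 3.2 gives
$a_n\ge(x^\alpha+o(1))\psi(xb_n)+o(1)$. Both lower bounds in (a) follow from \eqref{interp}.

{\it The upper bounds in (a) and (b).} We may assume $\ol\lambda>0$. Fix
$0<\lambda<\lambda'<\lambda''<\ol\lambda$ and $0<\theta\le1$, and put
\[
t_n=\theta xb_n,\qquad h=\frac{\lambda w(t_n)}{t_n}=O(1/d_n),\qquad
\zeta_i=\big(p(X_i)\wedge xb_n\big)I\{\|X_i\|>d_n\}.
\]
By subadditivity, $p(J_n)>xb_n$ implies $\sum_{i\le n}\zeta_i\ge xb_n$. Markov's inequality and
$\log y\le y-1$ yield
\begin{equation}\label{cher}
a_n\le-\lambda\theta^{\alpha-1}x^\alpha+o(1)+d_n^2\int_0^{xb_n}he^{hy}\PP(\zeta_1>y)\,dy.
\end{equation}
The integral over $[0,d_n]$ is at most $e^{hd_n}\PP(\|X\|>d_n)=o(d_n^{-2})$. Next,
\[
\inf_{d_n\le y\le t_n}\frac{w(y)}y\sim\frac{w(t_n)}{t_n}.
\]
For $\alpha<1$ this holds because $w(y)/y$ has negative index \cite[Theorem 1.5.3]{BGT}, and for
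$\alpha=1$ it holds by monotonicity. Thus, for large $n$ and $d_n\le y\le t_n$, we have
$hy\le\lambda'w(y)$ and $\PP(\zeta_1>y)\le y^{-2}e^{-\lambda''w(y)}$. The integral over $[d_n,t_n]$ is
therefore at most
\[
\frac h{d_n}\sup_{y\ge d_n}e^{-(\lambda''-\lambda')w(y)}=o(d_n^{-2}).
\]
If $\theta=1$, nothing else remains in \eqref{cher}. Letting $\lambda\uparrow\ol\lambda$ completes the
proof of (a).

For (b), choose $\theta$ with $\lambda/\theta<\ul\lambda$. By \eqref{interp},
$\psi(t_n)\le-\lambda/\theta$ for infinitely many $n$. For these $n$, the integral over $[t_n,xb_n]$ is
at most
\[
e^{\lambda w(t_n)/\theta}\,\PP(p(X)>t_n)\le t_n^{-2}=o(d_n^{-2}).
\]
Hence $\liminf_na_n\le-x^\alpha\lambda^\alpha(\lambda/\theta)^{1-\alpha}$. Let
$\lambda\uparrow\ol\lambda$ and $\lambda/\theta\uparrow\ul\lambda$.

{\it Part (c).} Here $w(d_n)\sim w(b_n/w(b_n))\sim v_n$. If $p(X_i)\le d_n$ for all $i\le n$, then
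$p(J_n)\le d_n\nu_n$. Therefore
\[
\PP(p(J_n)>xb_n)\le n\PP(p(X)>d_n)+\PP(\nu_n\ge xv_n)=v_ne^{\psi(d_n)w(d_n)}+\PP(\nu_n\ge xv_n),
\]
and (c) follows from \eqref{count} and \eqref{interp}.~$\Box$

\section{Proof of Theorem 2.1}

\noindent{\it Proof of Theorem 2.1}~~Let $\delta=\epsilon/3$ and choose an integer $k$ with
$(k-1)\delta\ge M+1$. For $F\in\mathcal L$ and $0\le i\le k$, put
\[
\rho_i=\sqrt{2i\delta},\qquad V_i=F_{n,\rho_i}(J_n/b_n),\qquad\Theta=F\big((T_n+J_n)/b_n\big).
\]
Every translate of $F$ belongs to $\mathcal L$, and $T_n$ is independent of $J_n$. Hence Lemma 3.3 gives,
for large $n$ and $0\le i\le k$,
\begin{equation}\label{cond}
\PP(\Theta>V_i+\delta\mid J_n)\le e^{-(i-1)\delta v_n},\qquad
\PP(\Theta>V_i-\delta\mid J_n)\ge e^{-(i+1)\delta v_n}.
\end{equation}
By Lemma 3.2, for large $n$,
\begin{equation}\label{equiv}
\PP\big(|F(S_n/b_n)-\Theta|>\delta\big)\le\PP(\nu_n>\delta v_n)\le e^{-(M+1)v_n}.
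\end{equation}
Here and below, the required size of $n$ depends on neither $F$ nor $x$.

{\bf The upper bound in \eqref{general}.} Let $\iota$ be the smallest $i\le k$ with $V_i>x-\epsilon$, and
let $\iota=\infty$ if there is none. This is a function of $J_n$, and
\[
\PP(\iota=i)\le\PP(V_i>x-\epsilon)\le e^{i\delta v_n}Q_n(F,x-\epsilon),\quad0\le i\le k.
\]
On $\{\iota=i\}$ with $1\le i\le k$ we have $V_{i-1}+\delta\le x-\delta$. So \eqref{cond} gives
$\PP(\Theta>x-\delta\mid J_n)\le e^{-(i-2)\delta v_n}$ there, and this bound is trivial for $i=0$. On
$\{\iota=\infty\}$ the same conditional probability is at most $e^{-(k-1)\delta v_n}$. Together with
\eqref{equiv}, these estimates give
\[
\PP\big(F(S_n/b_n)>x\big)\le(k+1)e^{2\delta v_n}Q_n(F,x-\epsilon)+2e^{-(M+1)v_n}.
\]
This implies the upper bound for large $n$.

{\bf The lower bound in \eqref{general}.} Let $0\le r\le\rho_k$, and let $i$ be the smallest index with
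$\rho_i\ge r$. Then $i\delta\le r^2/2+\delta$. On $\{F_{n,r}(J_n/b_n)>x+\epsilon\}$ we have
$V_i-\delta>x+\delta$. By \eqref{equiv} and \eqref{cond},
\begin{align*}
\PP\big(F(S_n/b_n)>x\big)&\ge\PP(\Theta>x+\delta)-e^{-Mv_n}\\
&\ge e^{-\epsilon v_n}e^{-r^2v_n/2}\,\PP\big(F_{n,r}(J_n/b_n)>x+\epsilon\big)-e^{-Mv_n}.
\end{align*}
For $r>\rho_k$ the last expression is negative, so it is again a lower bound for $\PP(F(S_n/b_n)>x)$.
Taking the supremum over $r\ge0$ proves the theorem.~$\Box$

\section{Proof of Theorem 2.2}

\noindent{\it Proof of Theorem 2.2}~~By Lemma 3.1, the variance of $\|S_n\|$ is $o(b_n^2)$. Hence
$S_n/b_n\to_{\PP}0$ implies $\E\|S_n\|=o(b_n)$. For $F=p$ it follows that
\[
F_{n,r}(y)=\sup_{z\in rK}p(y+z)+o(1)\quad\mbox{uniformly in }y\mbox{ and }r.
\]
For $x>0$, put
\[
\tilde Q_n(x)=\sup_{r\ge0}e^{-r^2v_n/2}\,\PP\Big(\sup_{z\in rK}p(J_n/b_n+z)>x\Big),
\]
and let $\ol\Gamma(x)$ and $\ul\Gamma(x)$ be the upper and lower limits of $v_n^{-1}\log\tilde Q_n(x)$.
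Letting $r\downarrow x/\sigma$, and alternatively taking $r=sx/\sigma$ and using \eqref{dual}, we find
\begin{equation}\label{qlow}
\tilde Q_n(x)\ge\Big(e^{-x^2v_n/(2\sigma^2)}\PP(\nu_n=0)\Big)\vee
\Big(e^{-s^2x^2v_n/(2\sigma^2)}\PP\big(p^{(s)}(J_n)>xb_n\big)\Big),\quad0\le s<1.
\end{equation}
In particular $\ul\Gamma(x)\ge-x^2/(2\sigma^2)$ by Lemma 3.2, so the terms $e^{-Mv_n}$ in
\eqref{general} are negligible when $M$ is large. Since $\tilde Q_n$ is nonincreasing, Theorem 2.1
yields, for $0<\epsilon<x$,
\begin{equation}\label{transfer}
\ol\Gamma(x+\epsilon)\le\limsup_{n\to\infty}L_n(x)\le\ol\Gamma(x-\epsilon),\qquad
\ul\Gamma(x+\epsilon)\le\liminf_{n\to\infty}L_n(x)\le\ul\Gamma(x-\epsilon).
\end{equation}
Thus any bound for $\ol\Gamma$ or $\ul\Gamma$ by a continuous function on $(0,\infty)$ passes to the
corresponding limit of $L_n$. Both $\ol R$ and $\ul R$ are continuous, because each is finite and
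satisfies $\theta^2R(x)\le R(\theta x)\le R(x)$ for $0<\theta\le1$.

{\bf (i)}~~By \eqref{qlow} and Lemma 3.4(a), $\ol\Gamma\ge-\ol R$ and $\ul\Gamma\ge-\ul R$. For the upper
bound, fix $k\ge2$, put $s_i=i/k$, and split the range of $r$ at the points $s_ix/\sigma$, $1\le i<k$.
By \eqref{dual},
\[
\tilde Q_n(x)\le e^{-s_{k-1}^2x^2v_n/(2\sigma^2)}\vee
\max_{1\le i<k}\Big(e^{-s_{i-1}^2x^2v_n/(2\sigma^2)}\PP\big(p^{(s_i)}(J_n)>xb_n\big)\Big).
\]
Since $s_i^2-s_{i-1}^2\le2/k$ for $1\le i\le k$, Lemma 3.4(a) gives
$\ol\Gamma(x)\le-\ol R(x)+x^2/(k\sigma^2)$. Let $k\to\infty$ and use \eqref{transfer}. This proves
\eqref{main}.

{\bf (ii)}~~When $\alpha=0$, the inequalities $p\le p^{(s)}\le p/(1-s)$ show that $p^{(s)}$ and $p$ have
the same tail exponents. In view of (i), it remains only to bound $\liminf_nL_n(x)$ from above, and we
may assume $\ol\lambda(p)<\infty$. For any $\alpha$ and any $0<s<1$, splitting the range of $r$ at
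$sx/\sigma$ gives
\begin{equation}\label{split}
\tilde Q_n(x)\le e^{-s^2x^2v_n/(2\sigma^2)}\vee\PP\big(p(J_n)>(1-s)xb_n\big).
\end{equation}
Under the hypotheses of (ii), part (b) or part (c) of Lemma 3.4 applies, and
\[
\ul\Gamma(x)\le-\left(\frac{s^2x^2}{2\sigma^2}\wedge\ul\lambda(p)\right).
\]
Let $s\uparrow1$ and use \eqref{transfer} to obtain \eqref{slow}.

{\bf (iii)}~~Since $\alpha<1$ and $0<\ol\lambda(p)<\ul\lambda(p)$, we can choose $0<s<1$ and a finite $c$
with
\[
\ol\lambda(p)<c<(1-s)^\alpha\,\ol\lambda(p)^\alpha\,\ul\lambda(p)^{1-\alpha}.
\]
By \eqref{split}, Lemma 3.4(b), and \eqref{transfer}, for all large $x$,
\[
\liminf_{n\to\infty}L_n(x)\le-\left(\frac{s^2x^2}{2\sigma^2}\wedge cx^\alpha\right)=-cx^\alpha
<-\ol\lambda(p)x^\alpha\le-\ol R(x)=\limsup_{n\to\infty}L_n(x).
\]
This is the first assertion. Every gauge is bounded by a multiple of the norm, so
$\ol\lambda(\|\cdot\|)>0$ implies $\ol\lambda(p)>0$ for all gauges $p$. The necessity in the second
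assertion therefore follows from the first. The sufficiency follows from (i), because each $p^{(s)}$ is
a non-degenerate gauge.~$\Box$

\section{Proof of Theorem 2.3}

\noindent{\it Proof of Theorem 2.3}~~Take $F=p$ and let
$\phi_n(r)=F_{n,r}(0)=\sup_{z\in K}\E p(rz+S_n/b_n)$. This function is continuous, convex, and
nondecreasing, with $\phi_n(0)=\beta_n$. Jensen's inequality and subadditivity give
\begin{equation}\label{jensen}
\phi_n(r)\ge\sigma r\quad\mbox{and}\quad p(y)\le F_{n,r}(y)\le p(y)+\phi_n(r).
\end{equation}
Hence, for $t>\beta_n$, we have $r_n(t)\le t/\sigma$ and $\phi_n(r_n(t))=t$. If $\beta_n<t'<t$, convexity
gives $r_n(t')\ge r_n(t)(t'-\beta_n)/(t-\beta_n)$, and so
\begin{equation}\label{equicont}
0\le r_n(t)-r_n(t')\le\frac{t(t-t')}{\sigma(t-\beta_n)}.
\end{equation}

Fix $x>\beta$ and $0<\epsilon<(x-\beta)/3$, and let $n$ be so large that $\beta_n<x-2\epsilon$. In the
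definition of $Q_n$, let $r\downarrow r_n(x+\epsilon)$, or alternatively take $r=0$ and use
\eqref{jensen}. This gives
\[
Q_n(p,x+\epsilon)\ge\Big(e^{-r_n^2(x+\epsilon)v_n/2}\,\PP(\nu_n=0)\Big)\vee\PP\big(p(J_n)>(x+\epsilon)b_n\big).
\]
If $r\le r_n(x-2\epsilon)$, then $F_{n,r}(y)\le p(y)+x-2\epsilon$ by \eqref{jensen}. Therefore
\[
Q_n(p,x-\epsilon)\le e^{-r_n^2(x-2\epsilon)v_n/2}\vee\PP\big(p(J_n)>\epsilon b_n\big).
\]
Since $\alpha=0$ or $\lambda=\infty$, Lemma 3.4(a) shows that
$v_n^{-1}\log\PP(p(J_n)>cb_n)\to-\lambda$ for every $c>0$. Apply Lemma 3.2 and Theorem 2.1 with
$M>(x+\epsilon)^2/(2\sigma^2)+\epsilon$. We obtain
\[
-\left(\frac{r_n^2(x+\epsilon)}2\wedge\lambda\right)-\epsilon+o(1)\le L_n(x)
\le-\left(\frac{r_n^2(x-2\epsilon)}2\wedge\lambda\right)+\epsilon+o(1).
\]
By \eqref{equicont} and the bound $r_n(t)\le t/\sigma$, both $r_n^2(x+\epsilon)$ and
$r_n^2(x-2\epsilon)$ differ from $r_n^2(x)$ by at most $C\epsilon$ for large $n$, where $C$ depends only
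on $x$, $\beta$, and $\sigma$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves
\eqref{nowl}.~$\Box$

\end{document}
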